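# On minimax rate optimality of Wasserstein tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test the hypothesis that a sample in $[0,1]^d$ has a given positive Lipschitz density. The test statistic is the quadratic Wasserstein distance between the empirical and the hypothetical distributions. The alternatives are all distributions at Wasserstein distance at least $\rho_n$ from the hypothesis. We prove that this test attains the minimax rate if and only if $d\le 2$. In the plane it distinguishes alternatives at the rate $n^{-1/2}$, although the empirical distribution itself lies at a distance of order $(\log n/n)^{1/2}$. For $d\ge3$ it is powerless against some alternatives whenever $\rho_n=o(n^{-1/d-1/(2d+2)})$, and a kernel-based test is better by a power of $n$. For the uniform hypothesis on the torus, with the hypothetical distribution replaced in the statistic by a simulated sample of size $n$, we find the exact rate. It equals $n^{-5/12}$ for $d=3$, $n^{-7/20}(\log n)^{1/10}$ for $d=4$ and $n^{-1/d-1/(2d+2)}$ for $d\ge5$.

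**Mathematics Subject Classification.** 62G10, 62G20, 60D05, 49Q22.

*Keywords and phrases.* Nonparametric hypothesis testing, distance approach, Wasserstein distance, optimal matching, kernel-based tests, minimax rate.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with an unknown distribution $F$ on $[0,1]^d$, and let $\hat F_n$ be their empirical distribution. The hypothesis to be tested is $F=F_0$.

In the distance approach of Ermakov [10] one distance plays two roles. The test statistic is the distance from $\hat F_n$ to $F_0$. The alternatives are the distributions whose distance from $F_0$ exceeds $\rho_n$, and they need not be smooth. For $L_2$-norms of kernel estimators Ermakov proved that such tests are asymptotically minimax. His proof uses the quadratic structure: an alternative shifts the mean of the statistic by its own squared distance.

We ask whether this approach is justified for the Wasserstein distance $W_2$, which has no such structure. Here $W_q^q(F,G)$ is the minimum of $E|X-Y|^q$ over the couplings of $F$ and $G$. The test statistics and the sets of alternatives are
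$$T_n=W_2^2(\hat F_n,F_0),\qquad \Im(\rho)=\{F:\ W_2(F,F_0)\ge\rho\}.\tag{1.1}$$

Fix a level $\alpha\in(0,1)$. For a test $L$ put $\beta(L,\Im)=\sup_{F\in\Im}E_F(1-L)$. Tests $L_n$ of level $\alpha$ *distinguish at the rate* $\rho_n$ if
$$\lim_{a\to\infty}\limsup_{n\to\infty}\beta(L_n,\Im(a\rho_n))=0 .$$
They are *rate optimal* if they distinguish at every rate at which some tests of level $\alpha$ do.

Wasserstein tests were studied on the line by del Barrio *et al.* [2], and in several dimensions by Hallin, Mordant and Segers [17], who proved consistency against fixed alternatives. The limit law of $T_n$ under the uniform hypothesis on the torus was found recently by Feng and Mordant [12] and Feng [11]. Other tests for Wasserstein alternatives are treated in Do Ba *et al.* [8] and Lee, Kim and Park [20]. For $T_n$ itself, the only uniform bounds on the power known to us come from the triangle inequality (see Chewi, Niles-Weed and Rigollet [7] and Rem. 1.1). They give the rates of estimation of $F_0$ in $W_2$.

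Below the rate of estimation the effect of an alternative is smaller than the mean of $T_n$ under the hypothesis, and even its sign is not evident. We show that the planar test nevertheless attains the parametric rate on the whole of the sets (1.1), and that optimality is lost for every $d\ge3$. For the test with a simulated reference sample on the torus we determine the loss exactly.

Several earlier ideas are used.

- Lemma 4.1 and the linearization in Section 4 follow the large-scale regularity theory of Goldman, Huesmann and Otto [14] (see also [13]). We prove the versions that we need. Up to logarithms, Lemma 6.1 is contained in Goldman, Koch and Trevisan [15].
- Variances of transport costs were estimated by the Efron–Stein inequality in del Barrio and Loubes [3], and by the Hoeffding decomposition in [12].
- The tree structure of assignment costs is known in discrete convex analysis (Hirai and Murota [18]). Convexity of expectations of related functions appears in Dughmi, Roughgarden and Yan [9].
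- Lemma 5.1 is in the spirit of Chatterjee [6], and (6.8) is a standard tool of discrepancy theory (Beck and Chen [4]).

**Remark 1.1.** Let $(U_i,X_i)$ be independent draws from an optimal coupling of $F_0$ and $F$, and let $\hat U_n$ be the empirical distribution of the $U_i$. Put
$$\rho=W_2(F,F_0),\qquad w_i=X_i-U_i,\qquad \Omega^2=n^{-1}\sum|w_i|^2.$$
By cyclical monotonicity $W_2(\hat F_n,\hat U_n)=\Omega$, so $T_n^{1/2}\ge\Omega-W_2(\hat U_n,F_0)$. The variable $\Omega^2$ has mean $\rho^2$ and variance at most $d\rho^2/n$. Under assumption A below, this gives the rates $n^{-1/2}$ for $d=1$, $(\log n/n)^{1/2}$ for $d=2$ and $n^{-1/d}$ for $d\ge3$.

The letters $c,C$ denote positive constants independent of $n$ and $F$, and $n$ is supposed large. We put $r=n^{-1/d}$. The mean value of $f$ over a ball $B$ is $(f)_B$, and $M$ is the Hardy–Littlewood maximal operator. We fix a smooth radial probability density $\chi$ supported in the unit ball and put $\chi_R(x)=R^{-d}\chi(x/R)$. The maximal, Calderón–Zygmund and Fefferman–Stein inequalities in $L_q$, $1<q<\infty$, are used freely (see Stein [21]).

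## 2. Main results

We make one assumption.

**A.** The distribution $F_0$ has a Lipschitz density $f_0>0$ on $[0,1]^d$.

Let $L_n$ be the test that rejects when $T_n$ exceeds its $(1-\alpha)$-quantile under the hypothesis.

### 2.1. Testing in the plane

**Theorem 2.1.** *Assume A and let $d=2$. For every distribution $F$, with $\rho=W_2(F,F_0)$,*
$$E_FT_n-E_{F_0}T_n\ge\frac{\rho^2}4-\frac Cn,\tag{2.1}$$
$$\operatorname{Var}_FT_n\le C\Big(\frac1{n^2}+\frac{\rho^2}n\Big).\tag{2.2}$$
*Consequently $\beta(L_n,\Im(\rho))\le C/(n\rho^2)$ for all $\rho>0$.*

### 2.2. Testing in higher dimensions

**Theorem 2.2.** *Assume A and let $d\ge3$. If $\rho_n=o(n^{-1/d-1/(2d+2)})$, then*
$$\liminf_{n\to\infty}\beta(L_n,\Im(\rho_n))\ge1-\alpha.$$

Put $\rho_n^*=n^{-1/2}$ for $d=3$, $\rho_n^*=n^{-1/2}(\log n)^{1/4}$ for $d=4$ and $\rho_n^*=n^{-2/d}$ for $d\ge5$. Rates of this kind are familiar in Wasserstein testing. The next theorem is included for comparison.

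**Theorem 2.3.** *Assume A and let $d\ge3$. The kernel-based tests defined in Section 5 distinguish at the rate $\rho_n^*$.*

**Corollary 2.4.** *Assume A. The tests $L_n$ are rate optimal if and only if $d\le2$.*

Indeed, tilting $f_0$ by a linear function of size $o(n^{-1/2})$ shifts the mean by the same order and cannot be detected. So no tests distinguish at a rate with $\liminf n^{1/2}\rho_n=0$. It remains to use Remark 1.1 for $d=1$, Theorem 2.1 for $d=2$, and Theorems 2.2 and 2.3 for $d\ge3$.

## 3. Main results. Reference sample

In computations $F_0$ is often replaced by a sample from it. Let $F_0$ be the uniform distribution on the torus $\mathbb R^d/\mathbb Z^d$, $d\ge3$, and define $W_2$ and $\Im(\rho)$ by the torus distance. Let $Y_1,\dots,Y_n$ be an independent uniform sample. Put
$$\tilde T_n=\min_\sigma\frac1n\sum_{i=1}^n|X_i-Y_{\sigma(i)}|^2,\qquad \Delta(F)=E_F\tilde T_n-E_{F_0}\tilde T_n,$$
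where $\sigma$ runs over permutations. The test $\tilde L_n$ rejects when $\tilde T_n$ exceeds its $(1-\alpha)$-quantile under the hypothesis. Define $s_n$ and $\tilde\rho_n=r(s_n/r^2)^{1/(d+1)}$ by the table

| | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|
| $s_n$ | $n^{-1}$ | $n^{-1}(\log n)^{1/2}$ | $n^{-1/2-2/d}$ |
| $\tilde\rho_n$ | $n^{-5/12}$ | $n^{-7/20}(\log n)^{1/10}$ | $n^{-1/d-1/(2d+2)}$ |

**Theorem 3.1.** *In this setting, for every distribution $F$, with $\rho=W_2(F,F_0)$,*
$$\Delta(F)+n^{-1}\ge c\min\{\rho^2,\ r^2(\rho/r)^{d+1}\},\tag{3.1}$$
*and, if $\Delta(F)\le n^{-1/4}$,*
$$\operatorname{Var}_F\tilde T_n\le C\big(s_n^2+\Delta(F)/n\big).\tag{3.2}$$
*The tests $\tilde L_n$ distinguish at the rate $\tilde\rho_n$. If $\rho_n=o(\tilde\rho_n)$, then $\liminf\beta(\tilde L_n,\Im(\rho_n))\ge1-\alpha$.*

**Remark 3.1.** The hardest alternatives have one atom in each cell of a grid with step $\rho\ll r$. They make a fraction $(\rho/r)^d$ of the observations coincide with a neighbour, and each coincidence changes the total cost by $O(r\rho)$. This explains the power $d+1$. Inequality (3.1) says that no alternative has a smaller order of bias.

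**Remark 3.2.** The results concern rates, not exact constants. For $T_n$ with $d\ge3$ we do not determine the exact rate; it lies between the bounds of Theorem 2.2 and Remark 1.1. The proof of (3.1) uses both the translation invariance and the equality of the sample sizes.

## 4. Proof of Theorem 2.1

We start with some facts valid for all $d\ge2$. Measures on the torus are extended to $\mathbb R^d$ periodically, and measures on the cube by reflections in the faces. An optimal coupling is then carried by the subdifferential of a convex function $u(x)=|x|^2/2+\phi(x)$ with periodic $\phi$.

We call $(x,y)$ a *pair* if $y\in\partial u(x)$. Its displacement is $v=y-x$ and its midpoint is $z=(x+y)/2$. Put
$$\psi(y)=\min_x\Big\{\phi(x)+\frac{|x-y|^2}2\Big\},\qquad h(z)=\min_x\Big\{u(x)+\frac{|2z-x|^2}2\Big\}-|z|^2,\qquad V=\nabla h.$$
By the properties of the Moreau envelope, each point is the midpoint of one pair and $V$ is 2-Lipschitz. On pairs we have $V(z)=v$, $h(z)=\phi(x)+|v|^2/4$ and $\psi(y)=\phi(x)+|v|^2/2$. The supergradients of $\psi$ at $y$ are the displacements of the pairs ending at $y$. The Lipschitz bound gives
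$$h(y)-h(x)\ge|v|^2/2,\qquad |V(x)|\le 2|v|,\qquad|V(y)|\le2|v|.\tag{4.1}$$

Two pairs satisfy $\langle v',x'-x\rangle\ge\langle v,x'-x\rangle-|x'-x|^2$. Hence, for $0<t\le|v|$, all pairs starting in the ball $B(x+tv/(4|v|),t/16)$ have $|v'|\ge|v|/4$. This *spreading property* also holds with the ends exchanged. It implies, for any pair, any point $z'$ and any $t>0$,
$$\begin{gathered}|v|\le C\big(M|\nabla\phi|(z')+\min\{|x-z'|,|y-z'|\}\big),\\ |v|\le t+C(|\nabla\phi|)_{B(x,t)},\qquad \|\nabla\phi\|_\infty^{d+2}\le C\|\nabla\phi\|_2^2.\end{gathered}\tag{4.2}$$
Only the last inequality uses periodicity.

Under A the Knothe–Rosenblatt map of $F_0$ to the uniform distribution is bi-Lipschitz. So the matching bounds of Ajtai, Komlós and Tusnády [1] (see also Ledoux [19]) give, for all $q\ge1$,
$$EW_q^q(\hat U_n,F_0)\le C_qr^q\quad(d\ge3),\qquad EW_q^q(\hat U_n,F_0)\le C_q(r^2\log n)^{q/2}\quad(d=2).\tag{4.3}$$

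Let $\lambda$ be a signed measure and $B$ a ball of radius $R$. Denote by $D(\lambda,B)$ the least $\delta$ such that
$$\Big|\int\zeta\,d\lambda\Big|\le|B|\big(\delta\,(m^2)_B^{1/2}+\delta^2\big)$$
for all functions $\zeta$ and $m\ge0$ that vanish outside $B$ and satisfy
$$|\zeta(x)-\zeta(z)|\le|x-z|\,(m(z)+|x-z|),\qquad x,z\in\mathbb R^d.\tag{4.4}$$
The functional $D$ is subadditive in $\lambda$. If $B\subset B'$ and the radii are comparable, then $D(\lambda,B)\le CD(\lambda,B')$. If $\lambda$ has a density bounded by $\epsilon$ on $B$, then $D(\lambda,B)\le C\epsilon R$ by the Poincaré inequality.

**Lemma 4.1.** *Let $\pi$ be a measure carried by the pairs, with marginals $\mu,\nu$. Let $(x_0,y_0)$ be a pair with displacement $v_0$ and midpoint $z_0$. Let $c\le\kappa\le C$ and $0<\varrho\le R_0\le\infty$. Let $\omega$ be a nondecreasing function such that $\omega(R)R^{-0.95}$ is nonincreasing and $\varrho\le\omega(\varrho)\le C\varrho$. Suppose that*
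$$D(\mu-\kappa\,dx,B(x_0,R))+D(\nu-\kappa\,dx,B(y_0,R))\le\omega(R),\qquad\varrho\le R\le R_0,$$
*and, if $R_0<\infty$, that $\|V\|_\infty\le\omega(R_0)$. Then for all $R\ge\varrho$, all $\delta>0$ and all pairs*
$$e(R):=\min_b\,(|V-b|^2)_{B(z_0,R)}^{1/2}\le C\omega(R),\tag{4.5}$$
$$|v-v_0|\le\delta\min\{|x-x_0|,|y-y_0|\}+C_\delta\varrho.\tag{4.6}$$
*If $\omega(R)R^{-1/4}$ is nondecreasing, then also*
$$(|\nabla\phi-v_0|^2)_{B(x_0,R)}^{1/2}\le C\omega(R).\tag{4.7}$$

The lemma is proved at the end of the section. Until then $d=2$.

We shall twice use the following linearization. Let $x\mapsto x+\nabla\phi(x)$ carry $F_0$ to $\nu$ at cost $T$. For a periodic function $k$ with mean zero, let $f$ be the periodic mean zero solution of $-\operatorname{div}(f_0\nabla f)=k$. The $W^{2,q}$ estimates give $\|f\|_{H^2}\le C\|k\|_2$ and $\|f\|_{C^{1,1/2}}\le C\|k\|_4$. By Taylor's formula, with integrals over a period,
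$$\int\phi k=\int f_0\langle\nabla f,\nabla\phi\rangle=\int f\,d(\nu-F_0)+O(\|k\|_4T^{3/4}).\tag{4.8}$$

*The variance.* Let $\phi,\psi$ correspond to the coupling of $F_0$ and $\hat F_n$, with $\int\phi=0$. Let $(U',X')$ be an independent draw from the optimal coupling of $F_0$ and $F$. By duality and the Efron–Stein inequality,
$$n\operatorname{Var}T_n\le4E(\psi(X_1)-\psi(X'))^2 .$$
We have $E\psi^2(X_1)=E\int(\phi+|\nabla\phi|^2/2)^2dF_0$. By (4.2),
$$|\psi(X')-\phi(U')|\le C\big(M|\nabla\phi|(U')+|X'-U'|\big)^2.$$
Therefore
$$n\operatorname{Var}T_n\le CE\big(\|\phi\|_2^2+\|\nabla\phi\|_4^4\big)+C\rho^2\le CET_n+C\rho^2.\tag{4.9}$$
Since $ET_n\le2\rho^2+Cr^2\log n$, this proves (2.2) if $\rho^2\ge r^2\log n$.

In the other case (4.9) gives $ET_n^2\le C(r^2\log n)^2$. By (4.2), $\|\nabla\phi\|_4^4\le CT_n^{3/2}$. Comparing $\phi$ with $\phi*\chi_R$ and using (4.8), we get
$$\|\phi\|_2\le C\big(RT_n^{1/2}+\|\hat F_n-F_0\|_{H^{-2}}+R^{-1/2}T_n^{3/4}\big).$$
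Here $E\|\hat F_n-F\|^2_{H^{-2}}\le C/n$. Also $\|F-F_0\|_{H^{-2}}\le C\rho$, by Morrey's inequality $|f(X')-f(U')|\le C|X'-U'|(M|\nabla f|^3)^{1/3}(U')$ and the embedding $H^2\subset W^{1,6}$. Taking $R=1/\log n$, we obtain (2.2) from the first inequality in (4.9).

*Regularity under the hypothesis.* From now on $\phi,\psi$ correspond to the coupling of $F_0$ and $\hat U_n$, whose cost is denoted by $T^0$. For $r\le R\le 1/2$ and all $q$,
$$\big(E\,D(\hat U_n-F_0,B(U_i,R))^q\big)^{1/q}\le C_qr\log^{1/2}(2R/r).\tag{4.10}$$
Indeed, the ball is covered by at most four reflected copies of $Q=[0,1]^2\cap(U_i+[-R,R]^2)$. Let $N$ be the number of other points in $Q$. On $Q$ the measure $\hat U_n-F_0$ is the sum of three terms:

- The atom at $U_i$ contributes at most $Cr$ to $D$.
- The measure $(N/(nF_0(Q))-1)F_0$ has a density of order $r/R$ in every $L_q$, and so contributes $O(r)$.
- The rest is $N/n$ times the difference between $F_0(\cdot|Q)$ and an empirical measure of $N$ points from it. We estimate it by (4.4) and the rescaled bound (4.3), conditionally on $N$.

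Put $R_0=n^{-1/20}$. Let $\varrho_i$ be the least $\varrho\ge r$ such that $D(\hat U_n-F_0,B(U_i,R))\le\varrho^{3/4}R^{1/4}$ for $r\le R\le R_0$. Summing (4.10) over dyadic radii, we get $E\varrho_i^q\le C_qr^q$.

By (4.2) and (4.3), the inequalities $\|\nabla\phi\|_\infty\le R_0^2$ and $\max\varrho_i\le R_0$ fail with probability $O(n^{-q})$ for every $q$. All quantities below are bounded by powers of $n$, so we may disregard this event. Lemma 4.1 then applies to each pair $(x_0,U_i)$, with $\kappa=f_0(x_0)$, $\varrho=\varrho_i$ and
$$\omega(R)=\varrho^{3/4}R^{1/4}+CR_0^2(R/R_0)^{0.95}\le\varrho^{3/4}R^{1/4}+Cn^{-1/40}R\qquad(R\ge r).\tag{4.11}$$

*The mean displacement.* Let $v_i$ be the $F_0$-mean of $\nabla\phi$ over the set transported to $U_i$. We show that
$$E\,|E(v_1|U_1)|^2\le Cr^2.\tag{4.12}$$
Take $x_0\sim F_0$ independent of the sample and put $v_0=\nabla\phi(x_0)$, $y_0=x_0+v_0$. Then $y_0$ is a uniformly chosen sample point, and we have to bound $E(v_0|y_0)$. Write $\varrho$ for the radius $\varrho_i$ of this point.

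Put $R_k=2^{-k}R_0$ for $0\le k\le k_*$, where $r\le R_{k_*}<2r$, and
$$b_k=(\chi_{R_k}*\nabla\phi)(x_0),\qquad e_k^2=R_k^{-2}\int_{B(x_0,C(R_k+\varrho))}|\nabla\phi-v_0|^2.$$
By (4.6), $|v_0-b_{k_*}|\le C\varrho$.

By Newton's theorem there is a function $N_k$ supported in $B(0,R_k)$ with $\operatorname{div}\nabla N_k=\chi_{R_{k+1}}-\chi_{R_k}$ and $|\nabla^jN_k|\le CR_k^{-j}$. Integration by parts gives
$$b_{k+1}-b_k=\int\nabla^2N_k(x-x_0)\,(\nabla\phi(x)-v_0)\,dx.$$
Multiply by $f_0(y_0)$ and replace this factor by $f_0(x)$ under the integral. Then compare the integrand with
$$\nabla N_k(x+\nabla\phi(x)-y_0)-\nabla N_k(x-x_0)$$
by Taylor's formula. By (4.6), only the ball in the definition of $e_k$ contributes. We get
$$f_0(y_0)(b_{k+1}-b_k)=\int\nabla N_k(y-y_0)\,d(\hat U_n-F_0)(y)+O\Big(\frac{e_k^2}{R_k}+R_0e_k+R_k|v_0|\Big).$$

If $R_k\le\varrho$, then $e_k\le C\varrho^2/r$. If $R_k>\varrho$, then (4.7) and (4.11) give
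$$e_k^2/R_k\le C\varrho(\varrho/R_k)^{1/2}+Cn^{-1/40}e_k,$$
and $E(e_k^2;R_k>\varrho)\le CET^0\le Cr^2\log n$. So the sum of the remainders has $L_2$-norm $O(r)$.

Given $y_0$, the other sample points are independent with distribution $F_0$. Hence the conditional mean of the main term is $O(1/(nR_k))$. The sum of these bounds is $O(r)$.

It remains to treat $b_0$. It differs from $(\chi_{R_0}*\nabla\phi)(y_0)$ by at most $CR_0(|\nabla\phi|)_{B(x_0,2R_0)}$. To each coordinate of $(\chi_{R_0}*\nabla\phi)(y_0)$ we apply (4.8), with $\|k\|_4\le CR_0^{-5/2}=Cn^{1/8}$. The main term has conditional mean $O(n^{-7/8})$, and both remainders are $o(r)$ in $L_2$. This proves (4.12).

*The bias.* We use the notation of Remark 1.1. Regard an optimal coupling of $\hat F_n$ and $F_0$ as the law of a random couple $(i,x)$, with expectation $E'$. Define $j$ by $U_j=x+\nabla\phi(x)$. Both $i$ and $j$ are uniform on $\{1,\dots,n\}$, so
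$$A^2:=E'|X_i-U_j|^2\ge\Omega^2 .$$
Put $\tau=U_i-U_j$. Then $E'|\tau|^2\le4A^2$ and
$$T_n=T^0+A^2+2E'\langle w_i+\tau,\nabla\phi(x)\rangle .$$
By (4.6),
$$|\nabla\phi(x)-v_i|\le\delta|\tau|+C_\delta\varrho_i,\qquad|\psi(U_i)-\psi(U_j)-\langle v_i,\tau\rangle|\le|\tau|(\delta|\tau|+C_\delta\varrho_i).$$
Moreover $E'\psi(U_i)=E'\psi(U_j)$. With $\bar\varrho^2=n^{-1}\sum\varrho_i^2$ and a small fixed $\delta$, it follows that
$$T_n-T^0-\frac2n\sum_i\langle w_i,v_i\rangle\ge A^2-CA(\delta A+C_\delta\bar\varrho)\ge\frac{\Omega^2}2-C\bar\varrho^2 .$$
By (4.12), $|E\langle w_1,v_1\rangle|\le Cr\rho$. Taking expectations, we get (2.1).

By (2.2) the critical value is at most $E_{F_0}T_n+C/n$. The bound on $\beta$ now follows from Chebyshev's inequality. Theorem 2.1 is proved.

**Proof of Lemma 4.1.** We first show that there are $\theta,\epsilon>0$ such that, for $\varrho\le R\le R_0/2$,
$$e(R)\le\epsilon R\quad\text{implies}\quad e(\theta R)\le\tfrac12\theta^{0.95}e(R)+C\omega(R).\tag{4.13}$$

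Subtracting a vector $b$ from $V$ amounts to replacing each pair by $(x+b/2,\,y-b/2)$. We subtract the optimal $b$, which satisfies $|b-v_0|\le R$ because $V$ is Lipschitz. Then we rescale $B(z_0,R)$ to the unit ball $B_1$ and normalize $\kappa=1$, $(h)_{B_1}=0$. Put
$$e=\|V\|_{L_2(B_1)},\qquad D=D(\mu-dx,B_1)+D(\nu-dx,B_1)\le C\omega(R)/R.$$
If $D\ge\epsilon e$, then (4.13) is trivial. So it suffices to prove the following claim. Any sequence of such configurations with $e\to0$ and $D/e\to0$ has a subsequence along which, for each $\theta<1/16$,
$$\min_b\int_{B_\theta}|V-b|^2\le(C\theta^{d+2}+o(1))\,e^2.\tag{4.14}$$

Since $V$ is Lipschitz, $V\to0$ uniformly on $B_1$. The maps $z\mapsto z\pm V(z)/2$ are monotone, so the pairs with an end in $B_{3/4}$ have midpoints in $B_{7/8}$ and displacements $o(1)$. Put $a(z)=\sup(|v|-|x-z|)_+$, the supremum being over the pairs with $x\in B_{3/4}$. This function is 1-Lipschitz. As $|V|\ge|v|/2$ within distance $|v|/4$ of a midpoint, we have $a\le CM(|V|1_{B_1})$. Thus
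$$\|\nabla\phi\|_{L_2(B_{3/4})}\le\|a\|_2\le Ce.\tag{4.15}$$
If $G$ is $C$-Lipschitz, is supported in $B_{7/8}$ and has $\|G\|_2=O(e)$, then (4.4) gives
$$\int G^2d\mu=\int G^2dx+o(e^2),\tag{4.16}$$
and the same holds for $\nu$. With $G=a$ we get $\int_{x\in B_{3/4}}|v|^2d\pi\le Ce^2$.

Along a subsequence $h/e\to H$ in $L_2(B_1)$, with $\|H\|_{H^1}\le C$. We check that $H$ is harmonic in $B_{1/2}$. For smooth $f$ supported there, $\int f\,d(\nu-\mu)=o(e)$. Hence $\int\langle\nabla f(x),v\rangle\,d\pi=o(e)$.

For a unit vector $\iota$ and $s>0$, convexity gives
$$s\langle\iota,v\rangle\le\phi(x+s\iota)-\phi(x)+s^2/2.$$
Let $\eta\ge0$ be smooth and supported in $B_{5/8}$. Up to a constant factor, $\eta\cdot(\phi(\cdot+s\iota)-\phi)$ satisfies (4.4) with $m=(a+s)1_{B_1}$. Choosing $s$ with $D=o(s)$ and $s=o(e)$, we obtain
$$\int\eta(x)\langle\iota,v\rangle\,d\pi\le\int\eta\langle\iota,\nabla\phi\rangle\,dx+o(e).$$
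Using both $\iota$ and $-\iota$, we conclude that $\int\langle\nabla f,\nabla\phi\rangle\,dx=o(e)$. Since $|\phi-h|\le Ca^2$ on $B_{3/4}$, the function $H$ is harmonic.

Now subtract $e(H(0)+\langle\nabla H(0),z\rangle)$ from $h$, shift the pairs accordingly and keep the notation. Then $\int_{B_{4\theta}}h^2\le(C\theta^{d+4}+o(1))e^2$. Let $\eta$ be a cutoff function between $B_\theta$ and $B_{2\theta}$. By (4.4),
$$o(e^2)=\int\eta^2h\,d(\nu-\mu)=\int\eta^2(x)(h(y)-h(x))\,d\pi+\int h(y)(\eta^2(y)-\eta^2(x))\,d\pi .$$
We have $|\eta^2(y)-\eta^2(x)|\le C\theta^{-1}\eta(x)|v|+C\theta^{-2}|v|^2$, and $h\to0$ uniformly. So (4.1), Young's inequality and (4.16) give
$$\int\eta^2(x)|v|^2d\pi\le C\theta^{-2}\int_{B_{3\theta}}h^2d\nu+o(e^2)\le(C\theta^{d+2}+o(1))e^2.$$
Since $|V(x)|\le2|v|$, relation (4.16) with $G=\eta|V|$ yields (4.14).

We iterate (4.13), starting from $R_0/2$, or from an arbitrarily large radius if $R_0=\infty$. As $\omega(R)/R\le C(\varrho/R)^{0.05}$, the condition $e(R)\le\epsilon R$ persists down to $R=C\varrho$. For smaller radii we use $e(R)\le2R$, and for $R\ge R_0/2$ we use $e(R)\le\|V\|_\infty$. This gives (4.5).

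The oscillation of the Lipschitz function $V$ on $B(z_0,R)$ is at most $CR(e(R)/R)^{2/(d+2)}$, which gives (4.6). Under the last assumption of the lemma, summation over dyadic radii allows us to take $b=v_0$ in (4.5). Then (4.7) follows from (4.15) for $R\ge C\varrho$, and from (4.6) for smaller $R$. Lemma 4.1 is proved.

## 5. Proofs of Theorems 2.2 and 2.3

Let $d\ge3$. The next two lemmas hold both for $T=T_n$ and for $T=\tilde T_n$. The sample $U=(U_1,\dots,U_n)$ is drawn from $F_0$.

**Lemma 5.1.** *If the intervals $I_n$ have lengths $o(r^2n^{-1/2})$, then $P(T(U)\in I_n)\to0$.*

**Lemma 5.2.** *Let $\rho\le cr$. There are a random distribution $F\in\Im(\rho)$ and a sample $X$ from it, coupled with $U$, such that*
$$E(T(X)-T(U))_+\le Cr^2(\rho/r)^{d+1}.$$

Under the assumption of Theorem 2.2 the last bound is $o(r^2n^{-1/2})$. So, by Lemma 5.1, the power averaged over $F$ is at most $\alpha+o(1)$. This proves Theorem 2.2.

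To prove the lemmas put $\Psi=nT$ and $J=[1/4,3/4]^d$. From now on $v_i$ denotes the mean displacement of the mass of the $i$-th observation, directed from the sample to the target. Keeping the coupling and moving the points, we get
$$\Psi(U+w)\le\Psi(U)-2\sum\langle v_i,w_i\rangle+\sum|w_i|^2.\tag{5.1}$$
Thus $\Psi-\sum|U_i|^2$ is concave and $\nabla_i\Psi=-2v_i$ almost everywhere.

In particular (4.2) applies to $\phi=-\Psi/2$ as a function of $U_1$. For $t\le r$, conditioning on the other points gives
$$E\Big[|v_1|1_J(U_1)\sum_{j\ge2}1\{|U_j-U_1|\le t\}\Big]\le Ct^dE\sum_j\big(r+(|\nabla\phi|)_{B(U_j,2r)}\big)\le Cnt^dr.\tag{5.2}$$
The middle sum is over the points within distance $r$ of $J$. The last step uses the Cauchy–Schwarz inequality and $E|v_1|^2\le Cr^2$.

**Proof of Lemma 5.2.** Divide $J$ into equal cubes of diameter $t\asymp\rho$. In each cube, independently, replace $F_0$ by an atom of the same mass, placed according to the conditional distribution of $F_0$. A fixed part of the mass of $F_0$ lies at distance at least $ct$ from the support of the resulting distribution $F$. Hence $F\in\Im(\rho)$ for a suitable ratio $t/\rho$.

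A sample from the random $F$ is obtained by moving each $U_i\in J$ to the first observation of its cube. The assertion follows from (5.1) and (5.2).

**Proof of Lemma 5.1.** Fix $\delta<1/4$ and a nonzero smooth $\eta\ge0$ supported inside $J$. Put $z_{ij}=U_i-U_j$ and
$$a_{ij}=\frac{\chi(z_{ij}/(\delta r))\,\eta((U_i+U_j)/2)}{f_0(U_i)f_0(U_j)},\qquad\mathcal V=\sum_{i<j}a_{ij}\langle z_{ij},\nabla_i-\nabla_j\rangle.$$
The divergence of the vector field $\mathcal V$ with respect to $F_0^n$ is a centred sum, over $i<j$, of bounded terms that vanish for $|z_{ij}|>r$. Its variance is at most $Cn$. Integrating by parts a primitive of $1_I$, we get for any interval $I$
$$E[1_I(T)(-\mathcal VT)]\le C|I|\sqrt n.\tag{5.3}$$

Put $N_{ij}=|z_{ij}|^2-\frac12\langle z_{ij},\nabla_i\Psi-\nabla_j\Psi\rangle$. By monotonicity $N_{ij}\ge0$. Let $A=\sum_{i<j}a_{ij}$, and let $A'$ be the part of this sum where $N_{ij}<\delta^{3/2}r^2$. Then $EA\asymp\delta^dn$, $\operatorname{Var}A\le Cn$ and
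$$-\mathcal VT\ge 2n^{-1}\delta^{3/2}r^2\,(A/2-A').$$
Suppose that $EA'\le\epsilon(\delta)EA$, where $\epsilon(\delta)\to0$ as $\delta\to0$. Then (5.3) gives
$$P(T\in I)\le2\epsilon(\delta)+C_\delta n^{-1/2}+C_\delta|I|\sqrt n/r^2,$$
which proves the lemma. It remains to check the bound on $EA'$.

For $T_n$, put both points at their midpoint and let $S$ be the set assigned to this double point. Cutting $S$ in halves by a hyperplane orthogonal to $z_{ij}$ and using concavity, we obtain $N_{ij}\ge N(z_{ij})$, where
$$N(z)=n\min_s\int_S|\langle y,z\rangle-s|\,dF_0(y).$$
Since $F_0(S)=2/n$, the seminorm $N$ satisfies $N(z)\ge cr|\langle z,\iota\rangle|$ for some unit vector $\iota$. This vector depends only on the midpoint and on the other points, and the bound follows.

For $\tilde T_n$ we have $N_{ij}=|\langle z_{ij},y-y'\rangle|$, where $y,y'$ are the two partners. By (5.2), the terms with $|v_i|$ or $|v_j|$ greater than $Lr$ contribute at most $CL^{-1}EA$. For the other terms there are two reference points within $(L+1)r$ of $U_i$ with $|\langle z_{ij},y-y'\rangle|<\delta^{3/2}r^2$. The samples are independent, so for fixed $L$ the relative contribution of these terms tends to zero with $\delta$, uniformly in $n$. Lemma 5.1 is proved.

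We need one more consequence of (4.1). On the torus, for any $F$ with $\rho=W_2(F,F_0)$ and $g=F-F_0$, the function $h$ of the optimal coupling satisfies
$$\int h\,dg\ge\rho^2/2,\qquad|\nabla^2h|\le2,\qquad\|\nabla h\|_{L_2(F_0)}\le 2\rho,\qquad\|\nabla h\|_{L_2(F)}\le2\rho.\tag{5.4}$$
We write $g_\xi$, $\xi\in\mathbb Z^d$, for the Fourier coefficients of $g$.

**Proof of Theorem 2.3.** Apply the Knothe–Rosenblatt map, reflect each observation at random and rescale. This reduces the problem to the uniform hypothesis on the torus, and decreases $\rho$ by at most a constant factor.

Put $t=\rho_n^*$. Let $k$ be the kernel with Fourier coefficients $k_0=0$ and $k_\xi=|\xi|^{-2}(1+t|\xi|)^{-d}$. The test rejects if
$$\frac1{n(n-1)}\sum_{i\ne j}k(X_i-X_j)>C_\alpha t^2 .$$
The statistic has mean $\tau=\sum k_\xi|g_\xi|^2$. By (5.4),
$$\rho^2/2\le Ct^2+\int h*\chi_t\,dg\le Ct^2+C\rho\sqrt\tau.$$
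Hence $\tau\ge c\rho^2$ if $\rho\ge Ct$.

The variance is at most $C(\tau\sqrt S/n+S/n^2)$, where $S=\iint k^2(x-y)\,dF\,dF$. For $\xi\ne0$ we have $\sum_{\xi'}k_{\xi'}k_{\xi-\xi'}\le Ck(0)k_\xi$. Therefore
$$S\le\sum k_\xi^2+Ck(0)\tau\le Cn^2(t^4+t^2\tau).$$
Chebyshev's inequality completes the proof.

## 6. Proof of Theorem 3.1

Write $\Delta=\Delta(F)$, $g=F-F_0$ and $\Psi=n\tilde T_n$. We call the $X_i$ *rows* and the $Y_j$ *columns*. Ties are broken at random, so that the partner $X_1+v_1$ of $X_1$ is uniformly distributed. Put $\bar v(x)=E_F(v_1|X_1=x)$. We state four lemmas, deduce the theorem, and then prove the lemmas.

**Lemma 6.1.** *Under the hypothesis, $E|v_1|^q\le C_qr^q$ for all $q$.*

**Lemma 6.2.** *The functional $\Delta$ is convex and nonnegative, and $\int|\bar v|^2dF\le\Delta$. There is a random variable $\zeta$ with $E\zeta^q\le C_qr^q$ for all $q$ such that, whenever $0\le b(x,s)\le s^2/2$,*
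$$E_F\,b(X_1,|v_1|)\le\Delta+\int E\sup_{s\le\zeta}b(x,s)\,dF(x).\tag{6.1}$$

**Lemma 6.3.** *Let $\epsilon:=(\Delta+1/n)/r^2\le1$. Then $F=F'+F''$, where $F''\ge0$ has mass at most $C\epsilon$, the measure $F'\ge0$ satisfies $F'(B(x,r))\le C/n$ for all $x$, and $g'=F'-F_0$ satisfies*
$$\sum_\xi(1+r|\xi|)^{-d-1}|g'_\xi|^2\le C\epsilon.\tag{6.2}$$

**Lemma 6.4.** *Inequality (3.2) holds. If $d=3$ or $d=4$, then under the hypothesis $(\tilde T_n-E\tilde T_n)/s_n$ converges to a continuous distribution.*

Let us prove (3.1). If $\epsilon>1$, then $\rho^2\le E_F|v_1|^2\le C(\Delta+1/n)$. Let $\epsilon\le1$ and put
$$t=r\epsilon^{1/(d+1)},\qquad \ell=r\epsilon^{-1/4}.$$
Since $d\ge3$, each of $\ell\sqrt\epsilon$, $r^2/\ell$ and $\sqrt\Delta$ is at most $t$. Take $h$ from (5.4) and put $h_s=h*\chi_s$. As $|h-h_s|\le Cs^2$,
$$\rho^2/2\le Ct^2+C\ell^2\epsilon+\int(h_t-h_\ell)\,dg'+\int h_\ell\,dg .$$
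By Parseval's identity and (6.2), the first integral is at most
$$C\rho\sqrt\epsilon\,\big(\ell+t(r/t)^{(d+1)/2}\big)\le C\rho t.$$

The second integral equals $E[h_\ell(X_1)-h_\ell(X_1+v_1)]$. Put $\theta(x)=\frac12\sup_{B(x,\ell)}|\nabla^2h_\ell|$. Then $\theta\le1$ and $\theta(x)\le C\ell^{-1}(|\nabla h|)_{B(x,2\ell)}$. By Taylor's formula and Lemma 6.2,
$$\begin{aligned}\int h_\ell\,dg&\le\|\nabla h_\ell\|_{L_2(F)}\sqrt\Delta+E\theta(X_1)|v_1|^2+E|v_1|^21\{|v_1|>\ell\}\\&\le\|\nabla h_\ell\|_{L_2(F)}\sqrt\Delta+4\Delta+Cr^2\int\theta\,dF+Cr^4/\ell^2.\end{aligned}$$
Splitting $F=F'+F''$, we find $\|\nabla h_\ell\|_{L_2(F)}\le C(\rho+\ell\sqrt\epsilon)$ and $\int\theta\,dF\le C(\rho/\ell+\epsilon)$. Altogether $\rho^2\le C(t^2+\rho t)$. So $\rho\le Ct$, which is (3.1).

If $\rho\ge a\tilde\rho_n$ with large $a$, then (3.1) gives $\Delta\ge ca^2s_n$. By (3.2) the critical value is at most $E_{F_0}\tilde T_n+Cs_n$. Chebyshev's inequality then bounds the type II error by $C/a^2$ when $\Delta\le n^{-1/4}$. For larger $\Delta$ we use the bound $\operatorname{Var}\tilde T_n\le C/n$ given by bounded differences.

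The last assertion of the theorem follows from Lemma 5.2, together with Lemma 5.1 for $d\ge5$ and Lemma 6.4 for $d=3,4$. Theorem 3.1 is proved.

**Proof of Lemma 6.1.** Let $q>1$. Let $A$ be a $W_{q+d}$-optimal map from $F_0$ to $\hat F_n$. Put $a(z)=|Az-z|$ and $m=(Ma^{d+1})^{1/(d+1)}$.

For a ball $B=B(z,R)$, a dyadic summation shows that the points outside $B(z,2R)$ which $A$ maps into $B$ have volume at most $CR^d(m(z)/R)^{d+1}$. Hence (4.4) gives $D(\hat F_n-dx,B)\le Cm(z)$ for $R\ge m(z)$. The same holds for the reference sample.

So Lemma 4.1 applies to the $i$-th matched pair with $R_0=\infty$ and $\omega\equiv\varrho_i$. Here $\varrho_i$ is $C$ times the sum of three terms: the essential infimum of $m$ on $A^{-1}(X_i)$, the analogous quantity for the partner, and the radius of the Voronoi cell of $X_i$. By (4.3), $E\varrho_i^{q+d}\le Cr^{q+d}$.

By (4.6), each point $z$ lies within $C\varrho_i$ of the midpoint of the $i$-th pair for some $i$. By (4.5) and the Lipschitz property, the sharp maximal function of $V$ at $z$ is at most $C\varrho_i$. Since $V$ has mean zero, the Fefferman–Stein inequality gives
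$$E\|V\|_q^q\le C\sum_iE\varrho_i^{q+d}\le Cr^q.$$
Finally $|v_i|\le C(M|V|(z)+a(z))$ for $z\in A^{-1}(X_i)$. Integration over $z$ proves the lemma.

**Proof of Lemma 6.2.** In this proof a row may be any vector of costs. Fix the rows $3,\dots,n$, and let $\Psi(a,b)$ be the optimal total cost when the first two rows are $a,b$.

Superpose optimal assignments for $(a,b)$ and for $(c,o)$. The alternating path that starts at $a$ ends at $c$ or at $o$. Exchanging the assignments along it, we get
$$\Psi(a,b)+\Psi(c,o)\ge\min\{\Psi(b,c)+\Psi(a,o),\ \Psi(a,c)+\Psi(b,o)\}.$$
Fix $o$ and put
$$K(a,b)=\Psi(a,b)-\Psi(a,o)-\Psi(b,o)+\Psi(o,o).$$
Then $K(a,b)\ge\min\{K(a,c),K(b,c)\}$, and the choice $c=o$ gives $K\ge0$. So for each $s\ge0$ the relation $K>s$ is symmetric and transitive. Denote by $\mathcal A_s$ the family of its classes, which are open. For any signed measure $\lambda$ on rows with total mass zero,
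$$\iint\Psi\,d\lambda\,d\lambda=\iint K\,d\lambda\,d\lambda=\int_0^\infty\sum_{A\in\mathcal A_s}\lambda(A)^2\,ds\ge0.\tag{6.3}$$

The second derivative of $E\tilde T_n$ with respect to the common law of the rows, in the direction $\lambda$, is $n-1$ times the mean of (6.3). Hence $E\tilde T_n$ is convex in this law. Since $F_0$ is the average of the translates of $F$, we have $\Delta\ge0$.

Moving each $X_i$ to $X_i+\bar v(X_i)$ lowers the mean cost by at least $\int|\bar v|^2dF$, by (5.1). The new distribution also has nonnegative $\Delta$. Therefore $\int|\bar v|^2dF\le\Delta$.

To prove (6.1), consider the rows $|X_i-\cdot|^2-b(X_i,|X_i-\cdot|)$ with $X_i\sim F$. Their mean optimal cost per row is at most $E_F\tilde T_n-E_Fb$. By convexity it is at least the value of the tangent drawn at the hypothesis.

Under the hypothesis, write the total cost as a function of the first point:
$$\Psi(x)=\min_j\{|x-Y_j|^2+\Psi_j\}.$$
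Let $\Psi^b(x)$ be the same minimum for the modified row. As $E\Psi(x)$ does not depend on $x$, the two bounds give
$$E_Fb\le\Delta+\int E[\Psi(x)-\Psi^b(x)]\,dF(x).$$
Let $j$ attain $\Psi^b(x)$ and put $s=|x-Y_j|$. Then $\Psi(x)-\Psi^b(x)\le b(x,s)$ and $s^2/2+\Psi_j\le\Psi(x)$. Hence $\Psi(x)-\Psi(z)\ge s^2/4$ on $B(Y_j,s/2)$, and so $s\le\zeta:=CM|\nabla\Psi|(x)$. The law of $\zeta$ does not depend on $x$, and
$$E\zeta^q\le CE\|\nabla\Psi\|_q^q=CE|2v_1|^q.$$
Lemma 6.1 completes the proof.

**Proof of Lemma 6.3.** The idea is to find, among the classes in (6.3), the translates, rotations and dilations of a simplex.

*Step 1. Removal of the heavy part.* Divide the torus into equal cubes with side between $r$ and $2r$. Let $H$ be the union of the cubes with $F$-mass greater than $L/n$. For large $L$ the $L^{1/(2d)}r$-neighbourhood of $H$ has volume at most $F(H)/2$. The partner of $X_1$ is uniform, so (6.1) gives
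$$\tfrac12L^{1/d}r^2F(H)\le E|v_1|^21_H(X_1)\le2\Delta+Cr^2F(H).$$
Thus $F(H)\le C\epsilon$ for a large fixed $L$. Let $F''$ be the restriction of $F$ to $H$.

*Step 2. Description of some classes.* Fix the columns and the rows $X_3,\dots,X_n$. Let $\Psi_{jk}$ be the optimal cost of these rows without the columns $j,k$. Put
$$\psi_j(x)=\min_{k\ne j}\{|x-Y_k|^2+\Psi_{jk}\},\qquad\gamma_j(x)=\psi_j(x)-|x-Y_j|^2,\qquad t_j=\max_{i\ge3}\gamma_j(X_i).$$
We claim that
$$\iint\Psi(x,x')\,dg\,dg\ge\sum_j\int_{t_j}^\infty g(\gamma_j>s)^2\,ds.\tag{6.4}$$

Take an optimal assignment $\tau$ omitting $j$ and $k_0$. Then $\Psi_{jk}-\Psi_{jk_0}$ is the length of a shortest path from $k$ to $k_0$ in the graph with arcs $\tau(i)\to l$ of length $|X_i-Y_l|^2-|X_i-Y_{\tau(i)}|^2$. By the triangle inequality the minimum in $\psi_j(X_i)$ is attained at $\tau(i)$. Summing, we get
$$\sum_{i\ge3}\psi_j(X_i)=\sum_{k\ne j}\Psi_{jk}.$$
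So an assignment of $x,x',X_3,\dots,X_n$ in which the row $z$ takes column $j$ costs at least $\psi_j(x)+\psi_j(x')-\gamma_j(z)$. This bound is attained for $z=x$ and for $z=x'$. Therefore
$$\Psi(x,x')\ge\psi_j(x)+\psi_j(x')-\max\{\gamma_j(x),\gamma_j(x'),t_j\},\tag{6.5}$$
with equality if the maximum equals $\gamma_j(x)$ or $\gamma_j(x')$.

Take $o=X_3$ and $\kappa_j=\Psi(o,o)-2\psi_j(o)$. If $\gamma_j(x)>t_j$, then (6.5) gives
$$K(x,x')\le\kappa_j+\min\{\gamma_j(x),\max\{\gamma_j(x'),t_j\}\},$$
with equality when $\gamma_j(x')\ge t_j$. The choice $x'=o$ shows that $\kappa_j+t_j\ge0$. Hence each nonempty set $\{\gamma_j>s\}$ with $s\ge t_j$ belongs to $\mathcal A_{s+\kappa_j}$. These sets are disjoint for different $j$, because their points take column $j$ in every optimal assignment for $(x,o)$. Now (6.3) gives (6.4).

*Step 3. Room for new points.* Put $F_t=F_0+tg$ for $0\le t\le t_0$, where $t_0\le1/2$ is a small constant. Let $\mathcal C$ be a configuration of $n'=n-d-2$ rows from $F_t$ and $n'$ uniform columns.

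Let $e_t(x)=E(|v_1|^2\,|\,X_1=x)$ for samples of size $n'+1$ with rows from $F_t$. Removing a row and a column changes $\tilde T_n$ by at most $C/n$. So (6.1) and the convexity of $\Delta$ give
$$\int(e_t-Cr^2)_+\,dF_t\le C\epsilon r^2.$$
Call $x$ *good* if $\operatorname{dist}(x,H)>r$ and $(e_t)_{B(x,2r)}\le(C+1)r^2$. Since $F_t\ge F_0/2$, the other points have volume at most $C\epsilon$.

Add to $\mathcal C$ a row $x$ and a nearby column $y$. Let $\mathcal G(x,y)$ be the best cost without the edge $xy$ minus the best cost with it. Then
$$\mathcal G(x,y)=\min_{i,l}\{|x-Y_l|^2+|X_i-y|^2+c_{il}\}-|x-y|^2,$$
where $X_i,Y_l$ run over the periodic copies of the points of $\mathcal C$, and the $c_{il}$ depend only on $\mathcal C$. This function is concave in each variable.

We claim that there is $\delta>0$ with the following property. For every good $x$, with probability at least $c$, the configuration $\mathcal C$ has no row in $B(x,\delta r)$ and there is a point $y_*=y_*(\mathcal C,x)$ such that $|y_*-x|\le Cr$ and
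$$\mathcal G>0\quad\text{on }B(x,\delta r)\times B(y_*,\delta r).\tag{6.6}$$

To see this, add a uniform column $Y_0$. Let $\mathcal E$ be the event that

- $\mathcal C$ has no row in $B(x,\delta_1r)$, and
- for each $x'\in B(x,r)$, inserted as the last row, all optimal partners of $x'$ lie in $B(x,L_1r)$.

By the second inequality in (4.2), $P(\mathcal E)\ge1/2$ for small $\delta_1,t_0$ and large $L_1$. The event is symmetric in the columns. Hence
$$P(\mathcal E,\ \mathcal G(x,Y_0)\ge0)\ge1/(2n).$$

On $\mathcal E$ all affine pieces of $\mathcal G(x,\cdot)$ have slope at least $2\delta_1r$. So the set $\{0\le\mathcal G(x,\cdot)<\delta_2r^2\}$ lies within $\delta_2r/\delta_1$ of the boundary of a convex set. For small $\delta_2$ its part in $B(x,L_1r)$ has volume at most $1/(4n)$.

Further, on $\mathcal E$, if $\mathcal G(x,Y_0)\ge0$ and $\mathcal G(x',Y_0)\le0$ for some $x'\in B(x,r)$, then $\mathcal G(x,Y_0)\le4L_1r|x-x'|$. Consequently the convex set
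$$\{y\in B(x,L_1r):\ \mathcal G(x',y)>0\ \text{ whenever }|x'-x|\le\delta_2r/(5L_1)\},$$
counted only when $B(x,\delta_1r)$ contains no row, has mean volume at least $1/(4n)$. With probability at least $c$ its volume is at least $1/(8n)$. It then contains a ball of radius $cr$, and the claim follows.

*Step 4. Construction of simplices.* On the event just described, add $d$ rows $x+\delta'rp_i$ with $p_1=0$. Add $d+1$ columns $y_*+\delta'rq_l$, $0\le l\le d$, and the column $Y_n=y_*+\delta'rq$. The vectors $p_i,q_l,q$ are bounded and $\delta'$ is small compared with $\delta$. We now have $n-2$ rows and $n$ columns, as in Step 2.

Let $x'\in B(x,\delta r)$. Every assignment attaining $\psi_n(x')$ matches the new rows and $x'$ with the new columns. Indeed, by (6.6), an alternating path through $\mathcal C$ from a new row to a new column could be replaced by the direct edge with a gain. Hence, in this ball,
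$$\gamma_n(x+\delta'rp)=\text{const}-2(\delta'r)^2\max_l\{\langle p,q_l-q\rangle+c_l\},$$
where $c_l$ is the maximum of $\sum_i\langle p_i,q_{\tau(i)}\rangle$ over the assignments omitting $l$.

If $q$ is inside the simplex with vertices $q_l$, the upper level sets of this expression are $p_*+s\Sigma$, $s>0$. Here $p_*$ is the point where all $d+1$ terms are equal, and
$$\Sigma=\{p:\ \langle p,q_l-q\rangle<1\ \text{for all }l\}$$
is a bounded simplex.

Let $e_1,\dots,e_d$ be the standard basis and $\mathbf 1=\sum e_l$. Take $q_0=0$, $q_l=e_l$, $q=\mathbf 1/(d+1)$ and $p_i=e_i-e_1$. Then $p_*=\mathbf 1-e_1$, which differs from all $p_i$. Let $\mathcal O$ be a small rotation invariant neighbourhood of the rotations of this choice of $2d+1$ vectors.

For parameters in $\mathcal O$ and $s$ below a small $s_0$, the simplex $x+\delta'r(p_*+s\Sigma)$ lies inside $B(x,\delta r)$ and contains no row. The function $\psi_n(\cdot)-|\cdot-Y_n|^2$ is concave on $\mathbb R^d$, so this simplex is a whole level set of $\gamma_n$. Thus it occurs in (6.4).

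The indices of the new points can be chosen in about $n^{2d+1}$ ways, and a given configuration arises from at most $d!\,(d+1)!$ of them. Indeed, the $d+1$ new columns are the optimal partners of the maximum point of $\gamma_n$, and the new rows are the other rows matched with these columns. The change of variables to $\mathcal O$ has Jacobian of order $n^{-2d-1}$. Also $F_t\ge F_0/2$, and the $n$ terms in (6.4) have equal means. We obtain
$$\frac{d^2}{dt^2}\Delta(F_t)\ge cr^2\int_{\rm good}dx\int_{\mathcal O}\int_0^{s_0}\big[n\,g(x+\delta'r(p_*+s\Sigma))\big]^2ds.\tag{6.7}$$

*Step 5. Fourier analysis.* For good $x$ we may replace $g$ by $g'$ in (6.7). After that the integrand is bounded for all $x$. So the integral may be extended to the whole torus at the cost of a term $C\epsilon r^2$.

For any convex body $\Sigma$,
$$\int_{SO(d)}\int_0^{1}|\hat1_{sO\Sigma}(\xi)|^2\,ds\,dO\ge c(\Sigma)(1+|\xi|)^{-d-1}.\tag{6.8}$$
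For bounded $\xi$ it suffices to take small $s$. For large $R=|\xi|$, the relation $\|1_\Sigma(\cdot+z)-1_\Sigma\|_2^2\asymp|z|$ as $z\to0$ and Plancherel's identity give $\int_{cR\le|\xi'|\le R}|\hat1_\Sigma(\xi')|^2d\xi'\ge c/R$. This is (6.8) in polar coordinates.

By (6.7), (6.8) and Parseval's identity, the left side of (6.2) is at most
$$C\epsilon+Cr^{-2}\frac{d^2}{dt^2}\Delta(F_t),\qquad0\le t\le t_0.$$
The derivative of $\Delta(F_t)$ at $t=0$ vanishes by translation invariance. So $\Delta=\int_0^1(1-t)\frac{d^2}{dt^2}\Delta(F_t)\,dt$, with a nonnegative integrand. Integration over $t\le t_0$ gives (6.2). Lemma 6.3 is proved.

**Proof of Lemma 6.4.** Let $\Delta\le n^{-1/4}$. Outside an event of probability at most $\exp(-n^{c})$, we have $\tilde T_n\le n^{-c}$ by McDiarmid's inequality, and each ball of radius at least $n^{-1/(2d)}$ contains at least half the expected number of columns. The spreading property then gives $\max|v_i|\le\ell:=n^{-c'}$.

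Apply (6.1) with $b=\frac12s^{2q}\ell^{2-2q}1\{s\le\ell\}$. For $q>2$ close to 2 we get
$$\lambda^2:=r^2+(E|v_1|^{2q})^{1/q}\le C\big(r^2+(\Delta+1/n)^{1/2}\big).\tag{6.9}$$
Under the hypothesis $\lambda\le Cr$.

Given the samples, draw independently vectors $w_i$ from the conditional law of $v_1$ given $X_1$, evaluated at the point $X_i$. The points $U_i=X_i+w_i$ are independent and uniform, and they are independent of the columns.

Put $\eta=\chi_r*\chi_r$. Let $\Gamma'$ be the periodic mean zero solution of $-\operatorname{div}\nabla\Gamma'=\chi_r-1$, and put $\Gamma=\chi_r*\Gamma'$. The usual bounds for the Green function give
$$\|\Gamma\|_2\le Cns_n,\qquad\Gamma(0)+\|\nabla\Gamma\|_2^2+n^{-1/2}\|\nabla\Gamma\|_4^2\le Cnr^2.\tag{6.10}$$
The *local counts* $n^{-1}\sum\chi_r(x-U_i)$ and $n^{-1}\sum\eta(x-U_i)$, and their analogues for the columns, have bounded moments of all orders. Denote by $v^j$ the displacement of the edge ending at $Y_j$, so that $\nabla_{Y_j}\Psi=2v^j$. Put
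$$\Phi(x)=\frac1n\sum_j\langle v^j,\nabla\Gamma(Y_j-x)\rangle .$$

Let $Z$ be a statistic symmetric in each sample, with Hoeffding decomposition $\sum_SZ_S$. For each of the $2n$ variables $a$ put $G_a=\sum_{S\ni a}Z_S/|S|$. Let $E_a$ denote integration in $a$, and let $\gamma^2=\operatorname{Var}Z/n$. By orthogonality and symmetry,
$$\operatorname{Cov}(\tilde T_n,Z)=E\Psi G_{X_1}+E\Psi G_{Y_1},\tag{6.11}$$
$$E_aG_a=0,\qquad\|G_a\|_2\le\gamma,\qquad\|G_a-E_{a'}G_a\|_2\le C\gamma n^{-1/2}\quad(a'\ne a).$$
We express both terms of (6.11) through $\Phi$.

*The column term.* Regard $\Psi$ as a function of $Y_1$. Replacing it by $\eta*\Psi$ changes $E\Psi G_{Y_1}$ by $O(\gamma r\lambda)$. Moreover
$$\eta*\Psi(y_0)=\int\Psi+\int\langle\nabla\Psi(y),\nabla\Gamma(y-y_0)\rangle\,dy.$$
Take an independent uniform point $Y_0$. Let $G^k$ be $G_{Y_k}$ with $Y_k$ replaced by $Y_0$, and put $\bar G=n^{-1}\sum_kG^k$. The main term is $2EG^1\langle v^1,\nabla\Gamma(Y_1-Y_0)\rangle$, and $\|G^1-\bar G\|_2\le C\gamma n^{-1/2}$. By (6.10) and symmetry,
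$$E\Psi G_{Y_1}=2E\bar G\Phi(Y_0)+O(\gamma\lambda^2).\tag{6.12}$$

*The row term.* The distribution $F$ may be singular, so we again integrate by parts in a column. Put $G=G_{X_1}$ and $G'=E_{Y_1}G$. Let $\Psi'$ be the optimal cost without $X_1$ and $Y_1$. By bounded differences,
$$E\Psi G=E(\Psi-\Psi')G'+O(\gamma n^{-1/2}).$$
Inserting $1=(\eta+\operatorname{div}\nabla\Gamma)(Y_1-U_1)$, we get
$$E(\Psi-\Psi')G'=E(\Psi-\Psi')G'\eta(Y_1-U_1)-2EG'\langle v^1,\nabla\Gamma(Y_1-U_1)\rangle.$$

We have $|\Psi-\Psi'|\le C(|X_1-Y_1|^2+|v_1|^2+|v^1|^2)$. In $E|v_1|^4\eta(Y_1-U_1)$ and $E|v^1|^4\eta(Y_1-U_1)$, symmetry allows us to replace $\eta$ by a local count. So $E(\Psi-\Psi')^2\eta(Y_1-U_1)\le C\lambda^4$ by Hölder's inequality. Since $EG'^2\eta(Y_1-U_1)\le\gamma^2$, the first term on the right is $O(\gamma\lambda^2)$.

In the same way (6.10) gives $E|v^1|^2|\nabla\Gamma(Y_1-U_1)|^2\le Cnr^2\lambda^2$. So in the second term we may replace $G'$ by $G$, which is symmetric in the columns. Thus
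$$E\Psi G_{X_1}=-2EG\Phi(U_1)+O(\gamma\lambda^2+\gamma n^{-1/2}).\tag{6.13}$$

*Estimate of $\Phi$.* Put $y_i=X_i+v_i$ and
$$R_i(f)=\langle\nabla f(y_i),v_i\rangle-f(y_i)+f(U_i)-\langle\nabla f(U_i),w_i\rangle.$$
Then $\Phi=\Lambda_1+\Lambda_2+\chi_r*\Theta$, where
$$\Lambda_1(x)=\frac1n\sum_i\big(\Gamma(Y_i-x)-\Gamma(U_i-x)\big),\qquad\Lambda_2(x)=\frac1n\sum_i\langle\nabla\Gamma(U_i-x),w_i\rangle,$$
$$\Theta(x)=\frac1n\sum_iR_i(\Gamma'(\cdot-x)).$$

With $f^*=M|\nabla^2f|$, the pointwise inequalities of Bojarski and Hajłasz [5] state that
$$\frac{|f(x)-f(y)-\langle\nabla f(y),x-y\rangle|}{|x-y|^2}+\frac{|\nabla f(x)-\nabla f(y)|}{|x-y|}\le C(f^*(x)+f^*(y)).\tag{6.14}$$
Hence $|R_i(f)|\le C(|v_i|^2+|w_i|^2)(f^*(y_i)+f^*(U_i))$.

Fix $2<p<q$, with conjugate exponent $p'$. For $f=\Gamma'*k$ we have $f^*\le\chi_r*k^*$, where $\|k^*\|_{p'}\le C\|k\|_{p'}$ by the Calderón–Zygmund and maximal inequalities. By duality,
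$$\|\Theta\|_p\le C\Big\|\frac1n\sum_i(|v_i|^2+|w_i|^2)\big(\chi_r(\cdot-y_i)+\chi_r(\cdot-U_i)\big)\Big\|_p.$$
Hölder's inequality with the local counts gives $E\|\Theta\|_p^p\le C\lambda^{2p}$. By symmetry, $E(\chi_r*\Theta)^2(U_1)$ is at most the mean integral of $\Theta^2$ against a local count. So $\chi_r*\Theta$ has $L_2$-norm $O(\lambda^2)$ both at $U_1$ and at $Y_0$.

The functions $\Lambda_1,\Lambda_2$ are sums of independent terms. By (6.10), at either point $\Lambda_1$ has $L_2$-norm $O(\sqrt n\,s_n)$, and $\Lambda_2$ has $L_2$-norm $O(\lambda^2+\|E\Lambda_2\|_2)$.

The norm $\|E\Lambda_2\|_2$ is bounded by the supremum of $E\langle\nabla f(U_1),w_1\rangle$ over $\|f\|_{H^2}\le C$. Let $U_1'$ be a conditionally independent copy of $U_1$ given $X_1$. By (6.14) and Lemma 6.2,
$$E\langle\nabla f(U_1),w_1\rangle=E\langle\nabla f(U_1'),\bar v(X_1)\rangle+O(\lambda^2)\le C(\sqrt\Delta+\lambda^2).$$

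Take $Z=\tilde T_n$. Then (6.11)–(6.13) give $n\gamma^2\le C\gamma(\sqrt n\,s_n+\sqrt\Delta+\lambda^2)$. Together with (6.9), this is (3.2).

*The limit under the hypothesis.* Here we may take $U_i=X_i$ and $w_i=0$. Then $\Phi(Y_0)=\Lambda_1(Y_0)+O(r^2)$ in $L_2$. Put
$$Q=\frac1n\sum_i\big(\Lambda_1(Y_i)-\Lambda_1(X_i)\big).$$
The part of $nQ$ depending on $Y_1$ is $2\Lambda_1(Y_1)$, and therefore $E\,nQG_{Y_1}=2E\bar G\Lambda_1(Y_0)$. Apply this and (6.12) to $Z=\tilde T_n-Q$, and use the symmetry between the two samples. We get $\operatorname{Var}(\tilde T_n-Q)\le Cr^4/n$, which is $o(s_n^2)$ for $d=3,4$.

Up to a negligible term, $Q-EQ$ is a degenerate $U$-statistic in the couples $(X_i,Y_i)$. For $d=3$ the kernel $\Gamma$ converges in $L_2$. So $n(Q-EQ)$ converges to a weighted sum of centred chi-squared variables.

For $d=4$ we have $\|\Gamma\|_2^2\sim c\log n$, $\|\Gamma*\Gamma\|_2\le C$ and $\|\Gamma\|_4^4\le Cn$. Hence
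$$\big(\|\Gamma*\Gamma\|_2^2+n^{-1}\|\Gamma\|_4^4\big)/\|\Gamma\|_2^4\to0.$$
This is the condition of Theorem 1 in Hall [16], by which $(Q-EQ)/s_n$ has a nondegenerate normal limit. Lemma 6.4 is proved.
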